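# POLYNOMIAL COMPLEXITY OF MULTISTAGE STOCHASTIC STORAGE PROGRAMS WITH SIMPLE RECOURSE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multistage stochastic programs with one state variable are studied. The state has convex costs and can be raised or lowered at linear prices, without rate limits. The data are bounded, and the input is an arbitrary stochastic process that is accessible by conditional sampling. It is shown that the optimal value and a feasible policy can be computed to additive accuracy $\varepsilon$ with work polynomial in both $1/\varepsilon$ and the number of stages. The same bound holds for the values of bounded optimal stopping problems and Dynkin games. No independence, Markov, or continuity assumption is made. The proof rests on a stability estimate for the deletion of stages. The degree of the polynomial is an absolute but very large constant.

**Key words.** stochastic programming, multistage, nonanticipativity, filtration, optimal stopping, complexity

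**AMS subject classifications.** 90C15, 60G40, 65C05

## 1. Introduction.

Let $\{\xi_t\}_{t=1}^T$, $T\ge2$, be a stochastic process in $\mathbb R^d$ with deterministic $\xi_1$. We write $\xi^t:=(\xi_1,\dots,\xi_t)$ for its history, $\mathcal F_t$ for the $\sigma$-field generated by $\xi^t$, and $\mathbb E_t$ for the corresponding conditional expectation. We study the *storage program with simple recourse*

$$
\min\left\{\mathbb E\sum_{t=1}^T\big(c_t^+y_t^+-c_t^-y_t^-+f_t(x_t)\big)\ \middle|\ 
\begin{array}{l}
x_t=a_tx_{t-1}+h_t+y_t^+-y_t^-,\quad x_0=0,\\
\underline x_t\le x_t\le\bar x_t,\quad y_t^\pm\ge0,\\
(x_t,y_t^+,y_t^-)\text{ is }\mathcal F_t\text{-measurable}
\end{array}\right\}.\tag{1.1}
$$

Here $x_t\in\mathbb R$ is the stock, and $y_t^+$ and $y_t^-$ are purchases and sales. The prices $c_t^\pm$, the technology coefficient $a_t$, the inflow $h_t$, the bounds, and the convex function $f_t$ may all depend on $\xi^t$. The program is linear if $f_t$ is polyhedral. It covers stochastic warehousing [2], inventory control with correlated demands, and optimal stopping.

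Although the state is scalar, a decision may depend on the whole history. Heitsch, Römisch, and Strugarek [7] showed that an approximation of a multistage program must respect the filtration as well as the distribution of the input. Their counterexample to stability in $L_1$ [7, Example 2.6] is an instance of (1.1). They related this phenomenon to the sample size estimates of Shapiro and Nemirovski [17], which grow exponentially with $T$. This raises the question whether a general filtration is enough to make such a model intractable.

Known general bounds are exponential in $T$ or in $1/\varepsilon$. Scenario trees controlled by the nested distance [13, 14], dynamic stochastic approximation [9], and multilevel estimators of nested expectations [16] have bounds exponential in $T$. The method of [18] has cost linear in $T$ for an error $\varepsilon T$, with a factor exponential in $1/\varepsilon^2$. Polynomial bounds in fixed dimension are available for independent stages [6, 10]. For inventory control with arbitrary dependence, [11] gives a policy within a factor two of the optimum. The closest result is due to Goldberg and Chen [5]. They approximate bounded optimal stopping problems with arbitrary dependence using work $\exp(O(\varepsilon^{-2}))\,T^{O(1/\varepsilon)}$, which is polynomial for each fixed $\varepsilon$.

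Our main result (Theorem 2.1) states that, for bounded data and given a conditional sampler, (1.1) can be solved to additive accuracy $\varepsilon$ with work polynomial in $T$ and $1/\varepsilon$ jointly. It follows from the same statement for stopping games (Theorem 2.2). To our knowledge, this is new even for optimal stopping.

The proof deletes stages instead of scenarios. Suppose that the problem can already be solved with error of order $R\varepsilon$. We show that all but $R^{O(1)}$ adaptively chosen stages can then be dropped, at an error of order $\varepsilon/R$ (Lemma 3.2). We apply this with $R,\sqrt R,\sqrt[4]R,\dots$ until the number of stages is constant. Inaccurate solutions are thus needed often and accurate ones rarely, and the resulting recursion for the work has a polynomial solution.

This balance is in the spirit of multilevel Monte Carlo and multilevel Picard methods [3, 4]. We also use martingales to center payoffs, as in [15], random trees [1], and the classical link between storage control and stopping games [8].

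## 2. Complexity of storage models.

The dynamic programming equations of (1.1) are $G_T:=f_T$ and

$$
\begin{aligned}
\Phi_t(z)&:=\min\{c_t^+(x-z)_+-c_t^-(z-x)_++G_t(x):\ \underline x_t\le x\le\bar x_t\},\\
G_t(x)&:=f_t(x)+\mathbb E_t\,\Phi_{t+1}(a_{t+1}x+h_{t+1}).
\end{aligned}\tag{2.1}
$$

We impose the following conditions, with a known constant $L\ge1$.

(A1) We have $c_t^-\le c_t^+$, $\underline x_t\le\bar x_t$, and $a_t\ge0$, and $f_t$ is convex.

(A2) The numbers $|c_t^\pm|$, $|h_t|$, $|\underline x_t|$, $|\bar x_t|$ and all products $a_sa_{s+1}\cdots a_t$ are at most $L$. On $[\underline x_t,\bar x_t]$, the function $f_t$ is bounded by $L$ and has Lipschitz constant $L$.

(A3) For any history $\xi^t$, one can draw independent samples from the conditional distribution of $\xi_{t+1}$. One can also evaluate the data of stage $t$, including $f_t$ and its right derivative.

By *work* we mean the number of samples, data evaluations, uniform random numbers, and elementary operations on real numbers. Conditional expectations refer to the kernels in (A3).

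THEOREM 2.1. *There is an absolute constant $c$ with the following property. Let* (A1)–(A3) *hold and let $\varepsilon,\eta\in(0,\frac12]$.*

(a) *There is a feasible randomized nonanticipative policy whose expected cost exceeds the optimal value of* (1.1) *by at most $\varepsilon$. Its execution along a path requires work at most $(TL/\varepsilon)^c$.*

(b) *The optimal value can be estimated within $\varepsilon$, with probability at least $1-\eta$, using work at most $(TL/\varepsilon)^c\log(1/\eta)$.*

For the second result, let $0\le l_t\le u_t\le1$ be functions of $\xi^t$ with $l_T=u_T$. Let $\pi_t$ be the projection onto $[l_t,u_t]$, and put

$$
V_T:=u_T,\qquad C_t:=\mathbb E_tV_{t+1},\qquad V_t:=\pi_t(C_t)\quad(t<T).\tag{2.2}
$$

Then $V$ is the value process of the Dynkin game with barriers $l$ and $u$ [12]. If $l_t=0$ for $t<T$, then $V_1=\min_\tau\mathbb Eu_\tau$, where $\tau$ ranges over the stopping times.

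THEOREM 2.2. *There is an absolute constant $c$ with the following property. Suppose that $\xi$ can be sampled as in* (A3) *and that $l_t,u_t$ can be evaluated. Given $t<T$, a history $\xi^t$, and $\varepsilon,\eta\in(0,\frac12]$, one can estimate $C_t$ and $V_t$ within $\varepsilon$, with probability at least $1-\eta$, using work at most $(T/\varepsilon)^c\log(1/\eta)$.*

Theorem 2.2 is proved in section 3.

*Proof of Theorem* 2.1. Primes denote right derivatives. The functions in (2.1) are convex. The derivative $\Phi_t'(z)$ equals $-c_t^+$ for $z<\underline x_t$ and $-c_t^-$ for $z\ge\bar x_t$. For all other $z$, it is the projection of $G_t'(z)$ onto $[-c_t^+,-c_t^-]$. In particular, $|G_t'|\le2L^2$.

Fix $t<T$, $\xi^t$, and $x\in[\underline x_t,\bar x_t)$. Put $z_t:=x$ and $D_t:=1$. For $s>t$ put $z_s:=a_sz_{s-1}+h_s$ and $D_s:=a_sD_{s-1}$. Let $\tau$ be the first $s$ with $z_s\notin[\underline x_s,\bar x_s)$, or $T$ if there is none. For $t<s\le\tau$ define

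$$
S_s:=\sum_{r=t}^{s-1}D_rf_r'(z_r),\qquad V_s:=S_s+D_s\Phi_s'(z_s).
$$

Differentiating (2.1) gives $G_t'(x)=\mathbb E_tV_{t+1}$. It also shows that, for $t<s<\tau$, $V_s$ is the projection of $\mathbb E_sV_{s+1}$ onto $[S_s-D_sc_s^+,\,S_s-D_sc_s^-]$. The number $V_\tau$ is explicit, and we set both barriers equal to it from $\tau$ on. All barriers are bounded by $(T+1)L^2$. After an affine rescaling, Theorem 2.2 therefore estimates $G_t'(x)$.

At stage $t$, divide $[\underline x_t,\bar x_t]$ into $n$ equal cells. Estimate $G_t'$ at their left endpoints within $1/n$, with total failure probability at most $1/n$. Let $\hat G_t$ be a continuous piecewise linear function with these slopes. Unless a failure occurs, monotonicity of $G_t'$ implies that $\hat G_t-G_t$ is within $(2L+8L^3)/n$ of a constant.

The policy solves the minimization in (2.1) with $\hat G_t$ in place of $G_t$. Its expected loss in that minimization is $O(L^3/n)$. These losses add up to the excess cost, so $n$ of order $TL^3/\varepsilon$ proves (a). The total cost of the policy is bounded by $4TL^3$ in absolute value. Simulating it and applying Hoeffding's inequality proves (b). ∎

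*Remark* 2.3. The dimension $d$ affects only the cost of a single sample or evaluation. The samples form an adaptively grown scenario tree with polynomially many nodes. The algorithm does not solve the deterministic equivalent on this tree.

*Example* 2.4 (purchase and inventory models). Let $a_t=1$, $h_t\le0$, and $c_t^+\ge0$. Let $\bar x_t$ be constant and let $f_t$ have Lipschitz constant $L_0$. Backward induction gives $G_t'\le TL_0$ on $[\underline x_t,\bar x_t)$. With $c_t^-:=-TL_0-2$, an optimal policy never sells. Neither does the computed policy if its estimated slopes are capped at $TL_0$. Hence Theorem 2.1 covers uncapacitated inventory control with backlogging and arbitrarily correlated bounded demands $-h_t$. Taking $f_t=0$, $h_t=0$, and $\underline x_T=\bar x_T$ gives the purchase model of [7, Example 2.6], for every horizon and every bounded nonnegative price process.

## 3. Reduction of the number of stages.

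For $e\ge0$, let $\pi_t^e$ be the projection onto $I_t^e:=[l_t-e,u_t+e]$. Define $V^e$ and $C^e$ by (2.2) with $\pi^e_t$ in place of $\pi_t$. Put

$$
\lambda_t^e:=|C_t^e-V_t^e|\quad(t<T),\qquad\lambda_T^e:=\infty,\qquad\Lambda^e(s,t]:=\sum_{s<r\le t}\lambda_r^e,
$$

and use the same notation for other intervals of stages. For a bounded adapted process $X$, let $d_t(X):=\mathbb E_tX_{t+1}-X_t$ be its drift. The corresponding sums of $|d_t(X)|$ are denoted by $\Lambda_X$.

We use two properties of the projection $\pi$ onto an interval. First, $\pi(c)$ changes by at most $\delta$ if $c$ and both endpoints change by at most $\delta$. Hence the solution of a recursion like (2.2) changes by at most $\delta$ if all barriers and the terminal value do. We refer to this as *comparison*. Second,

$$
|\pi(c')-\pi(c)|\le\big(|c'-c|-|c-\pi(c)|\big)_+.\tag{3.1}
$$

Thus a terminal error is forgotten once enough drift has accumulated.

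LEMMA 3.1. (a) *If $e'\le e$, then $|V^e-V^{e'}|\le e-e'$ and $\lambda^e\le\lambda^{e'}$.*

(b) *Let $X,Y$ be bounded and adapted, and let $\sigma\le\tau$ be stopping times. If $d_t(X)(X_t-Y_t)\ge0$ for $\sigma\le t<\tau$, then*

$$
\mathbb E\Lambda_X[\sigma,\tau)\le\mathbb E|X_\tau-Y_\tau|+\mathbb E\Lambda_Y[\sigma,\tau).
$$

*The hypothesis holds for $X=V^e$ if $Y_t\in I_t^e$ for $\sigma\le t<\tau$.*

*Proof.* The first inequality in (a) is comparison. It implies

$$
\lambda_t^e=\big(\operatorname{dist}(C_t^e,I_t^{e'})-(e-e')\big)_+\le\operatorname{dist}(C_t^{e'},I_t^{e'})=\lambda_t^{e'}.
$$

For (b), put $D:=X-Y$. By hypothesis, $|\cdot|$ has a subgradient $s$ at $D_t$ with $s\,d_t(X)=|d_t(X)|$. Hence $\mathbb E_t|D_{t+1}|\ge|D_t|+|d_t(X)|-|d_t(Y)|$, and we sum over $t$. Finally, $V^e$ has positive drift only at its upper barrier and negative drift only at its lower barrier. ∎

We construct two randomized procedures simultaneously, by induction on the accuracy.

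- An *$\varepsilon$-estimator* receives $\xi^t$, $t<T$. With probability at least $2/3$ it returns a number within $20\varepsilon$ of $C_t$.
- An *$\varepsilon$-timer* receives a starting stage $s$ and a history $\xi^t$, $t>s$, and answers yes or no. For each $\xi^s$ there must be stopping times $s<\theta'\le\theta\le T$ with
$$
\mathbb E_s\Lambda^{100\varepsilon}(s,\theta)\le4800\,\varepsilon,\qquad\mathbb P_s\big(\Lambda^{\varepsilon/2}(s,\theta']>\varepsilon\big)\ge\tfrac12.\tag{3.2}
$$
With probability at least $2/3$, the answer is no if $t<\theta'$ and yes if $t\ge\theta$.

For $\varepsilon\ge1$ both are trivial: return $0$, and take $\theta'=\theta=T$.

Now fix $\varepsilon=2^{-k}$, $k\ge1$, and suppose that both procedures exist for $2\varepsilon,4\varepsilon,\dots$. Fix $t_0<T$ and condition on $\xi^{t_0}$. Through Lemma 3.3, *all values are measured in units of $\varepsilon$*. Thus $0\le V\le2^k$, and an $R$-estimator and an $R$-timer are available for every power of two $R\ge2$.

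A *schedule* is a randomized procedure that reads the path stage by stage and declares certain stages $\rho_1<\dots<\rho_H$ to be *dates*. Here $H\ge1$ and $\rho_1>\rho_0:=t_0$. At each $\rho_j$, $j\ge0$, it outputs a number $m_j$. At $\rho_H$ it announces that this is the last date and outputs a further number $w$. A *run* executes the schedule along the given path, or continues it from a state already reached along a freshly sampled path.

From now on, the filtration also contains everything that our procedures have produced along the path. These quantities are computed from the past and from fresh random numbers, so $V^e$ and $\lambda^e$ are unchanged. No procedure influences those on which it is built. We abbreviate $V_{\rho_j}$ to $V_{[j]}$ and $\mathbb E_{\rho_j}$ to $\mathbb E_{[j]}$, and similarly for other processes.

A *solution on a set of dates* is a process $Y$ with $Y_t=\pi_t^1(\mathbb E_tY_{t+1})$ at these dates and $Y_t=\mathbb E_tY_{t+1}$ at the other stages. It ends at a last date, where its value is prescribed. A schedule has *order $R$* if the following hold.

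(S1) $H\le R^{35}$ and $|V_{[j]}-m_j|\le R^6$ for $1\le j\le H$. There is a martingale $M$ with $|m_j-M_{[j]}|\le1/R$ for $0\le j\le H$.

(S2) The solution $Y$ on its dates with $Y_{[H]}=V^1_{[H]}$ satisfies $|Y_t-V_t^1|\le20/R$ for $t_0<t\le\rho_H$.

(S3) With probability at least $1-20/R$, we have $\Lambda^{1/2}(t_0,\rho_H]>R$ and, in addition, $\Lambda^2(t_0,\rho_H]>R$ or $|w-V_{[H]}|\le5$.

Condition (S1) provides a control variate, and (S2) is the stability estimate for deleted stages. Condition (S3) says that the value at the last date is either irrelevant or approximately known.

Our constructions use *estimates* with prescribed tolerances: sample means, medians of repeated computations, and majority votes of timer calls. In a construction with parameter $R$, we use enough independent repetitions that each estimate misses its tolerance with conditional probability at most $\exp(-R^{40})$. For oracle calls, $R^{O(1)}$ repetitions suffice by Hoeffding's inequality. The same holds for means of variables bounded by $R^{O(1)}$, with tolerance $R^{-O(1)}$.

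The next two lemmas concern the *ideal* procedures, in which an estimate that misses its tolerance is replaced by a correct value. We account for these replacements at the end. Throughout, $R$ is a power of two that is at least a sufficiently large absolute constant $R_0$, itself a power of two.

LEMMA 3.2 (stage reduction). *There is an absolute constant $b$ such that every schedule of order $R^2$ can be turned into a schedule of order $R$. A run of the new schedule uses at most $R^b$ runs of the old one, estimates, and calls of the $R$-estimator and the $R$-timer.*

*Proof.* The symbols $\rho_j,H,m_j,M,Y$ refer to the old schedule. We define stopping indices $H\ge H_1\ge H_2\ge H_3\ge1$ and then select among the dates before $H_3$.

*Step* 1: *shortening the horizon.* At each date, estimate $C_{[j]}$ within $20R$ by a number $\hat C_j$, and put $\hat V_j:=\pi_{[j]}(\hat C_j)$. At stage $T$ put $\hat V_j:=u_T$. Start the timer at $t_0$ and consult it at each later date. Whenever it answers yes, restart it at that date. Let $H_1$ be the first $j\ge1$ at which one of the following occurs:

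- $j=H$;
- $\operatorname{dist}(\hat C_j,I^0_{[j]})>30R$;
- the timer answers yes for the $R$th time.

In the second case, $\lambda^2_{[j]}\ge10R-4>R$. Consider a phase of the timer that starts at stage $s$. It cannot end with a yes before $\theta'$. By (3.2) and $\lambda^2\ge\lambda^{R/2}$, the conditional probability that it ends with a yes at a stage $t$ with $\Lambda^2(s,t]\le R$ is at most $1/2$. Therefore

$$
\mathbb P\big(H_1<H,\ \Lambda^2(t_0,\rho_{H_1}]\le R\big)\le2^{-R}.\tag{3.3}
$$

Next we bound the contribution of one phase to $\mathbb E\Lambda^{100R}(t_0,\rho_{H_1})$. Its starting date contributes at most $50R$, because the second case did not occur there. The stages in $(s,\theta)$ contribute at most $4800R$. The phase ends no later than the first date at or after $\min\{\theta,\rho_H\}$. From that stage to that date, $Y$ has no drift. Lemma 3.1(b), applied to $V^{100R}$ and $Y$, bounds the contribution of this stretch by $100R$. There are at most $R$ phases, so

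$$
\mathbb E\Lambda^{100R}(t_0,\rho_{H_1})\le4950R^2\le R^3.\tag{3.4}
$$

*Step* 2: *a new control variate.* Let $J\ge1$ be a stopping index that has already been constructed, and let $j\le J$. We can estimate $\mathbb E_{[j]}\hat V_J$ within $1/R$ by adding $m_j$ to a sample mean of $\hat V_J-m_J$ over independent continuations. By (S1), the bias is at most $2/R^2$ and the summands are bounded by $R^{12}+20R$.

For $1\le j\le H_1$ put $P_j:=|\mathbb E_{[j]}V_{[H_1]}-V_{[j]}|$. The method just described yields numbers $p_j\ge0$ with $|p_j-P_j|\le41R$. By (S1) and Lemma 3.1(a),

$$
p_j\le\min\big\{3R^{12},\ 241R+\mathbb E_{[j]}\Lambda^{100R}(t_0,\rho_{H_1})\big\}.
$$

Doob's maximal inequality and (3.4) give

$$
\mathbb E\max_jp_j\le241R+R^3\big(1+\log(3R^{12})\big)\le R^4/2.
$$

At each date, estimate $\mathbb E_{[j]}\max_{j\le i\le H_1}p_i$ within $1$. Let $H_2$ be the first $j\ge1$ at which the result exceeds $R^5$, or $H_1$ if there is none. Then

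$$
\mathbb P(H_2<H_1)\le1/R.\tag{3.5}
$$

For $1\le j<H_2$ we have

$$
|\mathbb E_{[j]}V_{[H_2]}-V_{[j]}|\le P_j+\mathbb E_{[j]}P_{H_2}\le2(R^5+1+41R).
$$

Define $M_t':=\mathbb E_t\hat V_{H_2}$, and let $m_j'$ estimate $M'_{[j]}$ within $1/R$ for $0\le j\le H_2$. Then $|V_{[j]}-M'_{[j]}|\le3R^5$ for $1\le j\le H_2$. Between dates, $Y-M'$ has no drift, and $|Y-V|\le2$ throughout. Consequently,

$$
|V_t^e-M_t'|\le K:=4R^5\qquad(t_0<t\le\rho_{H_2},\ 0\le e\le2).\tag{3.6}
$$

*Step* 3: *limiting the number of crossings.* For $1\le j\le H_2$, round $u_{[j]}+1-m_j'$ up and $l_{[j]}-1-m_j'$ down to multiples of $1/R$. Call the results $\bar u_j$ and $\bar l_j$. Then

$$
\bar u_j-\tfrac2R\le u_{[j]}+1-M'_{[j]}\le\bar u_j+\tfrac1R,\qquad\bar l_j-\tfrac1R\le l_{[j]}-1-M'_{[j]}\le\bar l_j+\tfrac2R.\tag{3.7}
$$

A pair $j<i$ is a *crossing* if $\bar l_i>\bar u_j$ or $\bar u_i<\bar l_j$. Its *guess* is $l_{[i]}$ in the first case and $u_{[i]}$ in the second. Let $\Delta$ be the absolute change of $V-M'$ from $\rho_j$ to $\rho_i$. From (3.7) and $l\le V\le u$ we obtain

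$$
\Delta\ge3/2,\qquad|\text{guess}-V_{[i]}|\le\Delta.\tag{3.8}
$$

Put $i_0:=1$. Let $i_n$ be the least $i\le H_2$ such that $(j,i)$ is a crossing for some $j\ge i_{n-1}$, and let $w_n$ be the guess of such a crossing. If there is none, put $i_n:=\infty$. At $t_0$, draw an independent number $n^*$ uniformly from $\{1,\dots,R^{12}\}$. Put $H_3:=\min\{i_{n^*},H_2\}$.

For $e\in\{1/2,2\}$, let $N_e$ count those $n\ge1$ for which $i_n\le H_2$, $\Lambda^e(t_0,\rho_{i_n}]\le R$, and $V^e-M'$ oscillates by at least $1/2$ on $[\rho_{i_{n-1}},\rho_{i_n}]$. Stop $V^e-M'$ at $\rho_{H_2}$ or at the first $t$ with $\Lambda^e(t_0,t]>R$, whichever comes first. In its Doob decomposition from $t_0+1$ on, the predictable part has variation at most $R$ and the martingale is bounded by $K+R$.

At most $4R$ of the intervals carry predictable variation $1/4$ or more. On each of the other counted intervals, the martingale moves at least $1/8$ from its initial value. The maximal inequality and the orthogonality of martingale increments give

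$$
\mathbb EN_e\le4R+64(K+R)^2\le R^{11}.
$$

By (3.8), every crossing produces the required oscillation for $e=1/2$. It does so for $e=2$ whenever its guess is wrong by more than $5$. The number $n^*$ is independent of $N_e$ and of the crossings. Hence, outside an event of probability $2/R$, the inequality $H_3<H_2$ implies

$$
\Lambda^{1/2}(t_0,\rho_{H_3}]>R\quad\text{and}\quad\Big(\Lambda^2(t_0,\rho_{H_3}]>R\ \text{ or }\ |w_{n^*}-V_{[H_3]}|\le5\Big).\tag{3.9}
$$

*Step* 4: *selecting dates.* We describe the rule for the upper barrier. The symmetric rule is applied to the lower barrier.

Consider the indices $1\le j<H_3$ with $\bar u_j\le K$, and call $\bar u_j$ the *level* of $j$. By (3.6) and (3.7), $\bar u_j\ge-K$, so there are at most $R^7$ levels. Let $j^+$ be the first $i>j$ for which $\bar u_i\le\bar u_j$, or $\bar l_i>\bar u_j$, or $i=H_3$. Say that $j$ *fails* if $j^+=H_3$ or $\bar l_{j^+}>\bar u_j$.

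Let $q_j:=\mathbb P_{[j]}(j\text{ fails})$, and compute an estimate $\hat q_j\in[q_j,q_j+R^{-70}]$. For each level, keep the running sum $Q$ of the $\hat q_j$ of that level. *Mark* $j$ if adding $\hat q_j$ increases $\lfloor R^{14}Q\rfloor$.

Suppose that $j_1<\dots<j_r$ have the same level and all fail. For $n<r$, the pair $(j_n,j_n^+)$ is a crossing with $j_n^+\le j_{n+1}$. Induction gives $i_n\le j_n^+<H_3$, and hence $r\le n^*\le R^{12}$. So at most $R^{19}$ indices fail. Since $H\le R^{70}$, it follows that $\mathbb E\sum_j\hat q_j\le R^{19}+1$. For both barriers together,

$$
\mathbb E[\text{number of marked dates}]\le4R^{33}.\tag{3.10}
$$

*Step* 5: *stability.* Let $Y'$ be the solution on the marked dates with $Y'_{[H_3]}=V^1_{[H_3]}$, and put $Z:=Y'-M'$. Each interval $I^1_t-M'_t$ contains the point $V_t-M'_t$ of $[-K,K]$. Backward induction therefore gives $|Z|\le K$. We claim that

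$$
Z_{[j]}\le\bar u_j+3/R\qquad(1\le j<H_3).\tag{3.11}
$$

This is clear if $\bar u_j>K$. Otherwise, follow the chain $j,j^+,(j^+)^+,\dots$. Stop at its first marked member, or at $i^+$ if an unmarked member $i$ fails earlier. Let $J$ be the resulting stopping index.

Levels do not increase along the chain. Moreover, the members of a given level are consecutive among all indices of that level. Hence the unmarked members visited at any one level have $\sum\hat q_i<R^{-14}$. The conditional probability that the chain ends in a failure is the conditional expectation of $\sum q_i$ over all these members, so it is at most $R^{-7}$.

For $j\le i<J$ we have $\bar l_i\le\bar u_j$. By (3.7), the lower barrier for $Z$ at these dates is at most $\bar u_j+2/R$. Thus $(Z-\bar u_j-2/R)_+$ is a submartingale from $\rho_j$ to $\rho_J$. It is bounded by $2K$, and it vanishes at $\rho_J$ unless the chain ends in a failure. Its initial value is therefore at most $2KR^{-7}\le1/R$. This proves (3.11).

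By (3.7), (3.11), and symmetry, $Y'_{[j]}\in I_{[j]}^{1+5/R}$ for $1\le j<H_3$. So $Y'$ also solves the recursion on all old dates before $H_3$, provided the barriers at unmarked dates are widened by $5/R$. Comparison with $Y$ yields

$$
|Y_t'-V_t^1|\le5/R+20/R^2\qquad(t_0<t\le\rho_{H_3}).\tag{3.12}
$$

*Step* 6: *the new schedule.* Its dates are the marked dates followed by $\rho_{H_3}$, cut off after the first $R^{35}$ of them. It outputs the corresponding numbers $m_j'$. Its final output is $w_{n^*}$ if it ends at $H_3<H_2$, the old $w$ if it ends at $H$, and $0$ otherwise.

Condition (S1) follows from (3.6). Resetting the terminal value to $V^1$ at the cutoff at most doubles the bound (3.12), which gives (S2). By (3.10), the cutoff comes before $\rho_{H_3}$ with probability at most $1/R$. Together with the old condition (S3), (3.3), (3.5), (3.9), and $\lambda^{1/2}\ge\lambda^2$, this shows that the new (S3) fails with probability at most

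$$
20/R^2+2^{-R}+1/R+2/R+1/R\le20/R.
$$

Finally, the construction has four nested layers of sample means: for $p_j$, for the conditional maxima, for $m_j'$, and for $\hat q_j$. Each layer uses $R^{O(1)}$ continuations of the preceding layers at each of at most $R^{70}+1$ stages. This gives the bound $R^b$. ∎

LEMMA 3.3. *Let a schedule of order $R=R_0$ be given. With at most $\exp(R^{36})$ runs, estimates, and calls of the $2$-estimator, one can compute a number within $20$ of $C_{t_0}$. Within the same bound one can execute a randomized stopping time $\sigma>t_0$ such that*

$$
\mathbb E\Lambda^{100}(t_0,\sigma)\le1200,\qquad\mathbb P\big(\Lambda^{1/2}(t_0,\sigma]\le1\big)\le1/8.\tag{3.13}
$$

*Proof.* If $\rho_H<T$, estimate $C_{[H]}$ within $40$ by a number $\hat C$. Let $\tilde C$ be the projection of $w$ onto $[\hat C-40,\hat C+40]$, and put $X_{[H]}:=\pi^1_{[H]}(\tilde C)$. If $\rho_H=T$, put $X_{[H]}:=u_T$. Let $X$ be the solution on the dates with this terminal value, and let $Y$ be as in (S2).

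Since $|\tilde C-C^1_{[H]}|\le81$, (3.1) gives

$$
|X_{[H]}-Y_{[H]}|\le(81-\lambda^1_{[H]})_+.
$$

Also, $\tilde C$ lies between $w$ and $C_{[H]}$. Hence $|w-V_{[H]}|\le5$ implies $|X_{[H]}-Y_{[H]}|\le7$. Iterating (3.1) and using Jensen's inequality, we get

$$
\mathbb E|X_{[1]}-Y_{[1]}|\le\mathbb E\big(|X_{[H]}-Y_{[H]}|-\Lambda_Y(t_0,\rho_H)\big)_+.\tag{3.14}
$$

Continue $Y$ as $V^1$ after $\rho_H$. Its absolute drift at $\rho_H$ is then $\lambda^1_{[H]}$, which we read as $\infty$ if $\rho_H=T$. The integrand on the right of (3.14) vanishes if $\Lambda_Y(t_0,\rho_H]\ge81$.

Let $\tau$ be the first $t\le\rho_H$ with $\Lambda_Y(t_0,t]\ge81$, or $\rho_H+1$ if there is none. Lemma 3.1(b), applied to $V^2$ and $Y$, gives $\mathbb E\Lambda^2(t_0,\tau)\le83$. Therefore

$$
\mathbb P\big(\Lambda_Y(t_0,\rho_H]<81,\ \Lambda^2(t_0,\rho_H]>R\big)\le83/R.
$$

By (S3), the right-hand side of (3.14) is at most $7+81\cdot103/R\le8$. Moreover, $\mathbb EY_{[1]}=\mathbb EY_{t_0+1}$ is within $2$ of $C_{t_0}$. Thus $|\mathbb EX_{[1]}-C_{t_0}|\le10$.

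To compute this quantity, put $Z_H:=X_{[H]}-m_H$. For $1\le j<H$, let $Z_j$ be the projection of $\mathbb E_{[j]}Z_{j+1}$ onto $I^1_{[j]}-m_j$. Define $\tilde X_{[j]}:=M_{[j]}+Z_j$, and extend $\tilde X$ without drift between dates. By comparison, $|\tilde X-X|\le1/R$. In particular, $|\tilde X-V^1|\le82$.

The recursion for $Z$ has observable data, at most $R^{35}$ steps, and values bounded by $2R^6$. Replace each conditional expectation by a mean over $n$ sampled successors. Since projections are nonexpansive, the mean absolute error is at most $2R^{41}/\sqrt n$. Take $n=R^{O(1)}$ and use medians. This estimates each $\mathbb E_{[j]}Z_{j+1}$ along the path within $R^{-35}$. The total number of runs, estimates, and calls is $R^{O(R^{35})}\le\exp(R^{36})$. Adding $m_0$ to the estimate for $j=0$ proves the first assertion.

For $1\le j<H$, the absolute drift of $\tilde X$ at $\rho_j$ is the distance of $\mathbb E_{[j]}Z_{j+1}$ from $I^1_{[j]}-m_j$. So the same estimates determine $\Lambda_{\tilde X}(t_0,\rho_j]$ within $1$. Let $\sigma$ be the first date before $\rho_H$ at which the estimated sum exceeds $1000$, or $\rho_H$ if there is none. Since $\tilde X_t\in I_t^{100}$, Lemma 3.1(b) gives

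$$
\mathbb E\Lambda^{100}(t_0,\sigma)\le181+1001\le1200.
$$

Let $\tau'$ be the first $t\le\rho_H$ with $\Lambda^{1/2}(t_0,t]>1$, or $\rho_H$ if there is none. The drift of $\tilde X$ is positive only if $\tilde X_t\ge u_t+1-1/R\ge V_t^{1/2}$, and the symmetric statement holds for negative drift. Lemma 3.1(b), applied to $\tilde X$ and $V^{1/2}$, gives $\mathbb E\Lambda_{\tilde X}(t_0,\tau')\le84$. On $\{\sigma<\tau'\}$ this sum is at least $999$. By (S3), the probability in (3.13) is at most $84/999+20/R\le1/8$. ∎

*Proof of Theorem* 2.2. Put $R_i:=R_0^{2^i}$, and let $I$ be the least index with $R_I\ge\max\{T,2^k\}$. Declaring every stage after $t_0$ a date, with $m_j=0$ and $w=0$, gives a schedule of order $R_I$. Indeed, $Y=V^1$ and $\lambda_T^e=\infty$. Apply Lemma 3.2 with $R=R_{I-1},\dots,R_0$, and then apply Lemma 3.3.

Put $B:=\exp(R_0^{36})$. The reduction to order $R_i$ makes in total at most

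$$
BR_0^b\cdots R_i^b\le BR_i^{2b}\tag{3.15}
$$

estimates and calls. When they use the same random numbers, the actual and the ideal procedure agree until an estimate misses its tolerance. For each given input path, the probability of this event is at most

$$
Be^{-R_0^{40}}+\sum_{i\ge0}BR_i^{2b}e^{-R_i^{40}}\le1/20,
$$

provided $R_0$ is large enough. The actual procedure is therefore an $\varepsilon$-estimator.

For the timer, let $\sigma$ be the ideal stopping time of Lemma 3.3. Put $F_t:=\mathbb P(\sigma\le t\mid\xi^T)$, which is a function of $\xi^t$. Let $\theta'$ be the first $t$ with $F_t>1/4$, and let $\theta$ be the first $t$ with $F_t\ge3/4$. Given the path, each of the events $\{\sigma\le\theta'\}$ and $\{\sigma\ge\theta\}$ has probability at least $1/4$. Hence (3.13) implies (3.2) with $s=t_0$.

The timer runs the actual procedure along $\xi^t$ and answers yes if it has stopped. For $t<\theta'$ or $t\ge\theta$, it errs with probability at most $1/4+1/20<1/3$. This completes the induction.

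It remains to bound the work. Let $W_k$ be the maximal work of the two procedures for $\varepsilon=2^{-k}$. Apart from recursive calls, the work is polynomial in $T$ and $R_I$, and $R_I\le\max\{R_0,T^2,4^k\}$. We include the trivial calls with accuracy at least $1$ in this part, and accordingly put $W_k:=0$ for $k\le0$. By (3.15), there is an absolute constant $A$ with

$$
W_k\le BW_{k-1}+B\sum_{i\ge0}R_i^{2b}\,W_{k-\log_2R_i}+(T2^k)^A.
$$

Choose an absolute constant $\gamma\ge A$ so large that

$$
B2^{-\gamma}+B\sum_{i\ge0}R_i^{2b-\gamma}\le1/2.
$$

Induction on $k$ gives $W_k\le2T^A2^{\gamma k}$. Finally, take the least $k$ for which $20\cdot2^{-k}$ does not exceed the required accuracy. The median of $O(\log(1/\eta))$ calls estimates $C_t$, and its projection onto $[l_t,u_t]$ estimates $V_t$. ∎

## 4. Conclusions.

The filtration is indispensable for the stability of (1.1), as shown in [7]. Nevertheless, for bounded data and with a conditional sampler, no filtration makes this model intractable: work polynomial in $T$ and $1/\varepsilon$ always suffices. The same is true for optimal stopping and for the values of Dynkin games. The reason is that, at each scale of accuracy, only a bounded number of random dates matters, and coarser solutions suffice to find them.

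The exponent obtained here is far too large for direct computation, and its best value remains open. The proof uses the scalar state and the absence of rate limits to arrive at the recursion (2.2). It does not cover bounds on $y_t^\pm$ or several coupled storages.
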